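# An Approximation Scheme for Harmonic k-Median and Tight Bounds for Non-Metric OWA k-Median under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimization version of a Thiele rule, also called OWA k-Median, each voter assigns a cost to each candidate and pays $w_i$ times her $i$-th smallest cost in the committee. The weights $w_i=1/i$ of Proportional Approval Voting give Harmonic k-Median, for which a 2.36-approximation was known. We give a polynomial time approximation scheme for this problem, with no metric assumption. On inputs of length $N$ it runs in time $N^{O(\exp(\gamma/\epsilon))}$, where $\gamma=0.2034\ldots$. Assuming Gap-ETH, $\gamma$ is the best possible constant, and $2\gamma/3$ is the corresponding threshold for randomized schemes in metric spaces. We also determine, assuming Gap-ETH, the approximation threshold of the non-metric problem for every efficiently computable non-increasing weight sequence. For sequences that vary slowly on the scale $\sqrt i$, the assumption P ≠ NP suffices, and an approximation scheme exists exactly when the sum of the weights diverges.

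## 1 Introduction

We consider committee elections in which the objective is the total dissatisfaction of the voters.

**Minimization Thiele rules.** Fix a sequence $\mathbf w$ with $1=w_1\ge w_2\ge\dots\ge0$. A voter sorts the $k$ winners from cheapest to most expensive and pays $w_i$ times the cost of the $i$-th. The problem **w**-MEDIAN asks for a committee minimizing the total payment.

If approved candidates cost 0 and all others cost 1, the optimal committees are those of the **w**-Thiele rule. If costs are distances, the sequence $(1,0,0,\dots)$ gives k-Median. The sequence $w_i=1/i$ gives Harmonic k-Median, the minimization version of Proportional Approval Voting (PAV).

**Related works.** Maximization is well understood. Dudycz et al. [2020] found the threshold for geometrically dominant sequences tending to zero. For PAV it is $\alpha=0.7965\ldots$. Barman et al. [2021] removed the dominance assumption.

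For minimization, Byrka et al. [2018] gave a 2.36-approximation for Harmonic k-Median with arbitrary costs, and a 93-approximation for every non-increasing sequence in metric spaces. Dudycz et al. [2020] list the resulting approximation gaps among their open problems. For metric k-Median, Cohen-Addad et al. [2019] obtained the tight ratio $1+2/e+\epsilon$ in FPT time, and a recent preprint gives it in polynomial time [OpenAI, 2026].

**Our contribution.** Although maximizing the PAV score is APX-hard, the minimization version has an approximation scheme. The maximization threshold reappears in its running time. Let $\gamma=1-\alpha=0.2034\ldots$, and let $N$ be the input length.

**Theorem 1.** *Harmonic k-Median with arbitrary non-negative costs has a deterministic polynomial time $5/4$-approximation, and a deterministic $(1+\epsilon)$-approximation running in time $N^{O(\exp(\gamma/\epsilon))}$. On metric instances, for every $c>2\gamma/3$, it has a randomized $(1+\epsilon)$-approximation running in time $f(\epsilon)N^{O(\exp(c/\epsilon))}$.*

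*Assuming Gap-ETH, time $f(\epsilon)N^{O(\exp(c/\epsilon))}$ is impossible for $c<\gamma$ with 0/1 costs, and for $c<2\gamma/3$ on metric instances.*

For a general sequence, put $T_k(j)=w_{j+1}+\dots+w_k$ and

$$\beta_k=\max_{x\in\{1,\dots,k-1\}}\frac{\mathbb E\,T_k(\mathrm{Bin}(k,x/k))}{T_k(x)},\qquad \beta_{\mathbf w}=\limsup_{k\to\infty}\beta_k .$$

A zero denominator gives the value $\infty$.

**Theorem 2.** *Let $\mathbf w$ be any efficiently computable non-increasing sequence. If $\beta_{\mathbf w}<\infty$, then **w**-MEDIAN with arbitrary costs has a deterministic polynomial time $(\beta_{\mathbf w}+\epsilon)$-approximation for every $\epsilon>0$. Assuming Gap-ETH, no constant ratio $\rho<\beta_{\mathbf w}$ is achievable in time $f(k)N^{O(1)}$, even with 0/1 costs.*

The usual rules admit a simpler formula. Call $\mathbf w$ *smooth* if it is positive and $w_{i+\lceil\sqrt i\rceil}/w_i\to1$. If $\sum_iw_i<\infty$, let

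$$T(j)=\sum_{i>j}w_i,\qquad \pi_{\mathbf w}=\sup_{x\in\{1,2,\dots\}}\frac{\mathbb E\,T(\mathrm{Poi}(x))}{T(x)} .$$

If the sum diverges, let $\pi_{\mathbf w}=1$.

**Theorem 3.** *Always $\beta_{\mathbf w}\ge\pi_{\mathbf w}$, and $\beta_{\mathbf w}=\pi_{\mathbf w}<\infty$ if $\mathbf w$ is smooth. If $\sum_iw_i<\infty$, then every constant ratio below $\pi_{\mathbf w}$ is NP-hard to achieve with 0/1 costs, and some ratio above 1 is NP-hard to achieve on metric instances. Hence, if P ≠ NP, a smooth sequence admits an approximation scheme, with or without a metric, exactly when $\sum_iw_i=\infty$.*

| Rule | Sequence | Threshold $\beta_{\mathbf w}$ |
|---|---|---|
| PAV | $1/i$ | $1$ |
| Sainte-Laguë | $1/(2i-1)$ | $1$ |
| $p$-Harmonic, $0\le p\le1$ | $i^{-p}$ | $1$ |
| $p$-Harmonic, $p>1$ | $i^{-p}$ | $\pi_{\mathbf w}\in(1,\infty)$ |
| Penrose | $i^{-2}$ | $1.4793\ldots$ |
| $p$-Geometric, $0<p<1$ | $p^{i-1}$ | $\infty$ |
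| Chamberlin–Courant | $1,0,0,\dots$ | $\infty$ |

*Table 1: Approximation thresholds for minimization with arbitrary costs, assuming P ≠ NP.*

As in Byrka et al. [2018], the algorithm applies dependent rounding to a linear program. The improvement comes from comparing the outcome with exactly $k$ independent draws, and from treating small $k$ separately.

The lower bound in Theorem 2 takes the most work. Reductions in the style of Feige [1998] give each voter a bounded number of approved winners, whereas $\beta_k$ may be attained at any $x<k$. We build ballots from many gadgets at once, and show that in a no-instance every committee suffers nearly the full binomial fluctuation.

**Organisation of the paper.** Section 2 fixes notation. Section 3 contains the algorithms and Section 4 the lower bounds. Section 5 states what remains open.

## 2 Preliminaries

An instance consists of a set $V$ of $n$ voters, a set $C$ of candidates, rational costs $d(v,c)\ge0$, and a size $k\le|C|$. It is *metric* if $d$ extends to a metric on $V\cup C$.

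We assume that $w_i$ is rational and computable in time polynomial in $i$. Irrational weights can be rounded with arbitrarily small relative error. We take Gap-ETH in its version for randomized algorithms: for some $\delta>0$, no $2^{o(n)}$-time algorithm distinguishes satisfiable 3-CNF formulas on $n$ variables from those that are not $(1-\delta)$-satisfiable.

Extend $T_k$ linearly between integers, by $0$ on $[k,\infty)$, and with slope $-1$ on $(-\infty,0]$. It is convex and non-increasing. With $C_v(r)=\{c:d(v,c)\le r\}$, voter $v$ pays

$$\mathrm{cost}_v(W)=\int_0^\infty T_k(|W\cap C_v(r)|)\,dr. \tag{1}$$

Indeed, her $i$-th smallest cost exceeds $r$ exactly when $|W\cap C_v(r)|<i$.

We write $H_j=1+\frac12+\dots+\frac1j$. We write $X\succeq Y$ if $\mathbb Eg(X)\ge\mathbb Eg(Y)$ for every convex $g$. This order is preserved by mixtures, affine maps and independent sums, and every variable dominates its conditional expectations. If $\mathbb EZ=0$ and $\lambda\ge\lambda'\ge0$, then $\lambda Z\succeq\lambda'Z$.

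**Lemma 4.**

*(a) [Hoeffding, 1956] If $X$ is a sum of $K$ independent Bernoulli variables and $\mathbb EX=y$, then $\mathrm{Poi}(y)\succeq\mathrm{Bin}(K,y/K)\succeq X$.*

*(b) Let $S_j=\mathrm{Bin}(j,p)-jp$. Then $S_j\succeq\min(j/\nu,1)\,S_\nu$ for $j\ge0$ and $\nu\ge1$.*

*(c) If $\xi_1,\xi_2,\dots$ are i.i.d., bounded and non-negative, and $g$ is convex, then $\nu\mapsto\mathbb Eg(\xi_1+\dots+\xi_\nu)$ is convex.*

*Proof.* For (b), use one sequence of trials. Then $\mathbb E[S_j\mid S_\nu]=\min(j/\nu,1)S_\nu$. For (c), take expectations in $g(z+\xi+\xi')+g(z)\ge g(z+\xi)+g(z+\xi')$. ∎

## 3 Approximation Algorithm

Write $y(A)=\sum_{c\in A}y_c$. By (1), the following is a relaxation of **w**-MEDIAN:

$$\text{minimize }\sum_v\int_0^\infty T_k\big(y(C_v(r))\big)\,dr\quad\text{subject to } y\in[0,1]^C,\ \ y(C)=k .$$

Each integral is a finite sum of convex piecewise linear terms, so this is a linear program.

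### Step 1: Rounding One Seat at a Time

Suppose $y(C)=K$ is a positive integer. Lay the candidates out in $[0,K]$ as consecutive intervals of lengths $y_c$. Let $p_j(A)$ be the length of $[j-1,j]$ occupied by $A$. Let $X_y(A)$ be a sum of independent Bernoulli variables with means $p_1(A),\dots,p_K(A)$.

We use the pivotal method of Deville and Tillé [1998], a form of pipage rounding. Let $c$ be the first candidate whose interval reaches the point 1. It has length $a>0$ before that point and length $b$ after it.

- If $a=1$, elect $c$ and remove it.
- Otherwise, draw an earlier candidate $c'$ with probability $y_{c'}/(1-a)$. Elect $c$ with probability $\theta=a/(1-b)$, and elect $c'$ with probability $1-\theta$. The other of the two goes to the front of the list with mass $b$. Discard the remaining earlier candidates.

Call the remaining vector $y'$. Its total mass is $K-1$.

**Lemma 5.** *For every $A\subseteq C$, we have $X_y(A)\succeq\mathbf 1[\text{the elected candidate is in }A]+X_{y'}(A)$.*

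*Proof.* The case $a=1$ is immediate. Otherwise, complement $A$ if necessary so that $c\notin A$. Let $\tau=\mathbb P[c'\in A]$, so that $p_1=(1-a)\tau$. Put $p_2=0$ if $K=1$.

The two sides differ only in their first two summands. On the right, the sum of these has mean
$$(1-\theta)\tau+\theta\tau b+p_2=p_1+p_2 .$$
It equals 2 with probability $(1-\theta)\tau p_2\le p_1p_2$, because $\theta\ge a$. Among $\{0,1,2\}$-valued variables with a given mean, the expectation of a convex function increases with the probability of the value 2. ∎

### Step 2: The Binomial Ratio

Let $B_k(y)=\mathbb E\,T_k(\mathrm{Bin}(k,y/k))$.

**Proposition 6.** *For $k\ge2$ with $\beta_k<\infty$, a $\beta_k$-approximate committee can be found deterministically in polynomial time.*

*Proof.* Start from an optimal fractional solution. If $W$ is the set elected so far and $y$ is the remaining vector, consider the potential
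$$\sum_v\int_0^\infty\mathbb E\,T_k\big(|W\cap C_v(r)|+X_y(C_v(r))\big)\,dr .$$
It can be evaluated by dynamic programming. By Lemma 5, one of the at most $2|C|$ outcomes of a step does not increase it, and we choose such an outcome. After $k$ steps, the potential is the cost of the committee.

By Lemma 4(a), the initial integrand is at most $B_k(y(C_v(r)))$. The inequality $B_k\le\beta_kT_k$ holds at $0,1,\dots,k$. It extends to $[0,k]$, because $T_k$ is linear between integers and $B_k$, a Bernstein polynomial of a convex function, is convex. ∎

If $\beta_{\mathbf w}<\infty$, only finitely many $k$ have $\beta_k>\beta_{\mathbf w}+\epsilon$. Exhaustive search handles these, which proves the algorithmic part of Theorem 2.

### Step 3: Harmonic Weights

Let $w_i=1/i$. We have
$$\mathbb EH_{\mathrm{Bin}(j,p)}-\mathbb EH_{\mathrm{Bin}(j-1,p)}=\mathbb E\frac p{1+\mathrm{Bin}(j-1,p)}=\frac{1-(1-p)^j}{j}.$$
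Therefore $B_k(x)=\sum_{j=1}^k(1-x/k)^j/j\le\ln(k/x)$.

The trapezoid rule gives $\ln\frac i{i-1}\le\frac1i\big(1+\frac1{2(i-1)}\big)$. Summing over $x<i\le k$ yields
$$\frac{B_k(x)}{T_k(x)}-1\ \le\ Q(x):=\frac{\sum_{i=x+1}^k\frac1i\cdot\frac1{2(i-1)}}{\sum_{i=x+1}^k\frac1i}\ \le\ \min\Big\{\frac1{2x},\ \frac1{2x(H_k-H_x)}\Big\}. \tag{2}$$
The function $Q$ is a weighted mean of a tail of a decreasing sequence, so it is non-increasing.

For small $x$, Lemma 4(a) gives $B_k(x)-T_k(x)\le H_x-\mathbb EH_{\mathrm{Poi}(x)}$, where $\mathbb EH_{\mathrm{Poi}(x)}=\int_0^x(1-e^{-z})\,dz/z$. For $x=1,2,3$, this bound equals
$$\gamma,\qquad 0.1807\ldots,\qquad 0.1444\ldots \tag{3}$$
Using (3) for $x\le2$ and $Q(x)\le Q(3)$ otherwise, we get
$$\beta_k\le1+\frac{\gamma}{H_k-H_3}\qquad(k\ge4). \tag{4}$$

So Proposition 6 gives ratio $1+\epsilon$ when $k\ge7e^{\gamma/\epsilon}$. For smaller $k$ we try all committees. This is the deterministic scheme of Theorem 1.

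Moreover, $\beta_k\le5/4$ for every $k\ge2$. For $x\ge2$ this follows from (2). For $x=1$ and $k\ge3$ it follows from $\gamma/(H_3-1)<1/4$. Finally, $\beta_2=5/4$.

### Step 4: Using the Metric

The next lemma adapts the idea of guessing leaders and radii [Cohen-Addad et al., 2019]. We draw the leaders according to sensitivities, in the sense of Langberg and Schulman [2010].

**Lemma 7.** *Fix $c>2\gamma/3$. For $k\ge5$, put $\hat H=H_k-H_4$. Metric Harmonic k-Median has a randomized $(1+c/\hat H)$-approximation that runs in time $f(k)N^{O(1)}$ and succeeds with probability at least $1/2$.*

*Proof.* Choose $\eta\in(0,1/10)$ with $\gamma(2/3+\eta)+2\eta\le c$. Let $O=\{o_1,\dots,o_k\}$ be optimal. Compute a committee $W_0$ of cost $U\le\frac54\mathrm{OPT}$. We may assume $U>0$.

*Leaders.* Cluster the voters by their nearest member of $W_0$, and let $e_v$ be the distance from $v$ to that member. For $u,v$ in the same cluster,
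$$\mathrm{cost}_v(O)\le\mathrm{cost}_u(O)+H_k(e_u+e_v).$$
Averaging over $u$ in the cluster $K$ of $v$ gives
$$\frac{\mathrm{cost}_v(O)}{\mathrm{OPT}}\le\psi_v:=\frac1{|K|}+\frac{5H_k}{4U}\Big(e_v+\frac1{|K|}\sum_{u\in K}e_u\Big).$$
Since $\sum_ve_v\le U$, we have $\sum_v\psi_v\le k+3H_k$.

Draw leaders $l_1,\dots,l_k$ independently, with probabilities proportional to $\psi$. Call $v$ *exceptional* if $d(v,o_i)<d(l_i,o_i)$ for some $i$. With probability bounded below by a function of $k$, for every $i$ the voters strictly closer to $o_i$ than $l_i$ have $\psi$-mass at most $\eta/(k\hat H)$. The exceptional voters then pay at most $\eta\,\mathrm{OPT}/\hat H$ under $O$.

*Radii.* Put $r_0=\eta U/(2n\hat H)$. Guess the least number $r_i\ge d(l_i,o_i)$ of the form $r_0(1+\eta)^j$ with integer $j\ge0$. Since $d(l_i,o_i)\le kU$, there are at most $f(k)(1+\log n)^k\le f'(k)\,n$ guesses in total.

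Colour the candidates uniformly with $k$ colours. Let $F_i$ consist of those of colour $i$ within distance $r_i$ of $l_i$. With probability $k^{-k}$, we have $o_i\in F_i$ for all $i$. We repeat the random choices sufficiently often and keep the best output, so assume that they all succeed.

*Rounding.* Let $a=a(v,r)$ be 1 if some $F_i$ is contained in $C_v(r)$, and 0 otherwise. Let $\Gamma_a$ be the convex function that linearly interpolates
$$\mathbb E\,T_k\Big(a+\mathrm{Bin}\big(k-a,\tfrac{x-a}{k-a}\big)\Big),\qquad x=a,\dots,k .$$
Minimize $\sum_v\int\Gamma_a(y(C_v(r)))\,dr$ over vectors $y\ge0$ supported on $\bigcup_iF_i$ with $y(F_i)=1$ for all $i$.

Draw one candidate from each $F_i$ independently according to $y$. By Lemma 4(a) and convexity, the expected cost is at most the value of this program. Conditional expectations produce a committee meeting this bound.

*Value at $O$.* For a voter $v$, write $x=|O\cap C_v(r)|$. We must bound her excess $\int(\Gamma_a(x)-T_k(x))\,dr$. By Lemma 4(a), $\Gamma_a(x)\le B_k(x)$. In particular, an exceptional voter has excess at most $\mathrm{cost}_v(O)/4$.

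Now let $v$ be non-exceptional. Call $r$ *critical* if $a=0$ and $1\le x\le3$. At all other radii the integrand is at most $T_k(x)/(8\hat H)$:

- For $x=0$ it vanishes.
- For $x\ge4$, use $Q(x)\le Q(4)$.
- For $a=1$ and $x\le3$, it is at most $H_x-\mathbb EH_{1+\mathrm{Poi}(x-1)}<0.082$, while $T_k(x)\ge\hat H$.

Let $o_i$ be the member of $O$ nearest to $v$, at distance $d_v$. All of $F_i$ lies within distance $(3+\eta)d_v+r_0$ of $v$. So the critical radii have total length $\zeta\le(2+\eta)d_v+r_0$, and hence
$$\zeta\le(2/3+\eta)(d_v+\zeta)+r_0 .$$
By (3), they contribute excess at most $\gamma\zeta$. Together with the interval $[0,d_v)$, they contribute at least $\hat H(d_v+\zeta)$ to $\mathrm{cost}_v(O)$.

Since $1/8<2\gamma/3$, the excess of $v$ is at most $\gamma(2/3+\eta)\,\mathrm{cost}_v(O)/\hat H+r_0$. Summing over all voters gives at most $c\,\mathrm{OPT}/\hat H$. ∎

The metric scheme of Theorem 1 uses exhaustive search for $k<9e^{c/\epsilon}$. Among the remaining $k$, it uses Proposition 6 when $k\ge7e^{\gamma/\epsilon}$ and Lemma 7 otherwise. In the last case, $k$ is bounded by a function of $\epsilon$.

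### Step 5: Smooth Sequences

For integers $1\le x<k$, put
$$\sigma=\sigma_x=\sqrt{x(k-x)/k}\ge1/\sqrt2,\qquad Z_{k,x}=\frac{\mathrm{Bin}(k,x/k)-x}{\sigma},\qquad u_{k,x}(z)=\frac{T_k(x+\sigma z)}{T_k(x)} .$$
Then $\beta_k=\max_x\mathbb E\,u_{k,x}(Z_{k,x})$ whenever the denominators are positive.

Call $\mathbf w$ *tame* if, for some constant $\Lambda$, we have $T_k(x-\sigma/2)\le\Lambda T_k(x)$ for all large $k$ and all $1\le x<k$. A tame sequence is positive.

**Lemma 8.** *If $\mathbf w$ is tame, there is a constant $\Lambda'$ such that $u_{k,x}(z)\le e^{\Lambda'(1+|z|)}$ for all large $k$, all $x$ and all real $z$. The corresponding variables $u_{k,x}(Z_{k,x})$ are uniformly integrable.*

*Proof.* From an integer $1\le j\le x$, step down by $\max(1,\lfloor\sigma_j/2\rfloor)\ge\sigma_j/4$. This multiplies $T_k$ by at most $3\Lambda$. Here the factor 3 covers the case $\sigma_j<2$, by linearity on $[j-1,j]$.

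Each step decreases $\sqrt j$ by at least $\sigma_j/(8\sqrt j)\ge\sigma_x/(8\sqrt x)$. Since $\sqrt x-\sqrt y\le(x-y)/\sqrt x$, we pass from $x$ to a point at most $y\in[0,x]$ within $1+8(x-y)/\sigma_x$ steps. This proves the bound when $x+\sigma z\ge0$.

If $y=x+\sigma z<0$, then $\sigma^2\le x<\sigma|z|$, so $|y|\le z^2$. The bound follows from $T_k(y)\le(1+|y|)T_k(0)$.

Finally, Bennett's bound gives
$$\mathbb Ee^{\theta Z_{k,x}}\le\exp\big(\sigma^2(e^{|\theta|/\sigma}-1-|\theta|/\sigma)\big),$$
which is uniformly bounded for each fixed $\theta$. So the second moments of $u_{k,x}(Z_{k,x})$ are bounded. ∎

We now prove the first sentence of Theorem 3. Fix $x$ and let $k\to\infty$. If $\sum_iw_i<\infty$, then $B_k(x)/T_k(x)\to\mathbb ET(\mathrm{Poi}(x))/T(x)$. Otherwise the limit is 1, because $0\le B_k(x)-T_k(x)\le x$. Hence $\beta_{\mathbf w}\ge\pi_{\mathbf w}$.

Let $\mathbf w$ be smooth. For each fixed $K$, we have $w_j/w_x\to1$ uniformly over $|j-x|\le K\sqrt x$. Since $\sigma\le\min(\sqrt x,k-x)$, it follows that $T_k(x)\ge\sigma w_x/2$ for large $x$. Also $T_k(x-\sigma/2)-T_k(x)\le\sigma w_x$ for large $x$. The finitely many smaller $x$ satisfy $T_k(x)\ge w_{x+1}>0$. So $\mathbf w$ is tame, and $\beta_{\mathbf w}<\infty$ by Lemma 8.

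Along any sequence of pairs $(k,x)$ with $x\to\infty$, the same estimates show that
$$u_{k,x}(Z_{k,x})-1+\frac{\sigma w_x}{T_k(x)}Z_{k,x}\longrightarrow0$$
in probability. By uniform integrability, $\mathbb E\,u_{k,x}(Z_{k,x})\to1$. Only bounded $x$ can therefore contribute more than 1 to $\beta_{\mathbf w}$, and $\beta_{\mathbf w}=\pi_{\mathbf w}$.

*Values in Table 1.* For $p$-Geometric weights, the Poisson ratio at $x$ is $(e^{p-1}/p)^x$, which is unbounded. For Penrose weights, its values at $x=1,\dots,5$ are approximately $1.452,\ 1.479,\ 1.401,\ 1.319,\ 1.253$. For $x\ge6$, the inequalities
$$\frac1{j+1}\le T(j)\le\frac1{j+1}+\frac4{3(j+1)(j+2)}$$
bound it by $(1+\frac1x)(1+\frac4{3x})<1.43$.

*Some regularity is needed.* Take $w_i=2^{-\lfloor\log_2i\rfloor}$, which is within a factor 2 of the harmonic sequence. With $k=2^j$ and $x=k-1$, we get
$$\beta_{\mathbf w}\ge\mathbb E\,(2\,\mathrm{Poi}(1)-1)^+=1+1/e,$$
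although $\pi_{\mathbf w}=1$.

## 4 Hardness of Approximation

All our lower bounds start from Label Cover.

**Definition 9.** A Label Cover instance consists of a bi-regular bipartite graph $(A,B,E)$ of right degree $t$, and maps $\pi_e:[L]\to[R]$ for $e\in E$. Under a labelling $\phi:A\to[L]$, each neighbour $a$ of $b\in B$ sends the value $\pi_{(a,b)}(\phi(a))$ to $b$.

In a *yes-instance*, some labelling makes the $t$ values at each $b$ equal. In a *$\delta$-no-instance*, under every labelling, less than a $\delta$ fraction of $B$ receives two equal values. We write $h=|A|$.

**Theorem 10** ([Feige, 1998; Manurangsi, 2020]; see [Dudycz et al., 2020, Theorems 10 and 11]). *For every $t\ge2$ and $\delta>0$, and every sufficiently large constant $R$, distinguishing the two cases is NP-hard. Assuming Gap-ETH, it cannot be done in time $f(h)N^{o(h)}$.*

Our main reduction uses the following parameters. Given $t\ge10$, large $k$, and $1\le x<k$, put
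$$x'=\min(x,k-x),\qquad G=\Big\lfloor\frac k{t+1}\Big\rfloor,\qquad \ell=\lceil x'/G\rceil,\qquad s=\lfloor x'/\ell\rfloor .$$
Then $1\le\ell<t$ and $1\le s\le G$. Define
$$Y_{k,x,t}=x+\frac{\sigma}{t}\pm\Big(1-\frac3t\Big)\big(\mathrm{Bin}(st,\ell/t)-s\ell\big),$$
with the plus sign exactly when $x\le k/2$.

**Theorem 11.** *For every $t\ge10$ there is $\delta>0$ such that, for every fixed $R$, there is a computable function $k_0$ with the following property. Given a Label Cover instance, $k\ge k_0(h)$ and $1\le x<k$, one can construct in time $f(k)N^{O(1)}$ a distribution on approval ballots such that:*

- *(Completeness) In a yes-instance, there is a committee of size $k$ in which every ballot approves exactly $x$ members.*
- *(Soundness) In a $\delta$-no-instance, for every committee of size $k$, the number $X$ of approved members satisfies $\mathbb ET_k(X)\ge\mathbb ET_k(Y_{k,x,t})$.*

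### 4.1 Auxiliary Lemmas

The first lemma shows that the variables $Y_{k,x,t}$ capture the full binomial ratio.

**Lemma 12.** *For every real $\rho<\beta_{\mathbf w}$, there is $t\ge10$ such that $\mathbb ET_k(Y_{k,x,t})>\rho\,T_k(x)$ for pairs $(k,x)$ with arbitrarily large $k$.*

*Proof.* Choose a sequence of pairs with $k\to\infty$ as follows. If $\mathbf w$ is tame, let $\mathbb Eu_{k,x}(Z_{k,x})\to\beta_{\mathbf w}$. Otherwise, let $T_k(x-\sigma/2)>\Lambda_kT_k(x)$ with $\Lambda_k\to\infty$.

By a diagonal argument, we may assume that $\ell$ is eventually constant for each $t$, and that one of two cases holds.

- $x'$ is constant. Then $\ell=1$ and $s=x'$, and $Z_{k,x}$ converges in law to $Z=\pm(\mathrm{Poi}(x')-x')/\sqrt{x'}$, with a fixed sign.
- $x'\to\infty$ and $x'/k\to p\le1/2$. Then $Z_{k,x}$ converges to a standard normal $Z$, and $p\le\ell/t\le p+2/t$.

In both cases, $(Y_{k,x,t}-x)/\sigma$ converges in law to some $Z^{(t)}$, and $Z^{(t)}\to Z$ in law as $t\to\infty$. In the first case this is the Poisson limit theorem. In the second, $Z^{(t)}$ is normal with mean $1/t$ and variance $1-O(1/t)$.

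Suppose $\mathbf w$ is not tame. Since $\mathbb P[Z<-1/2]>0$, for a large fixed $t$ the probability that $Y_{k,x,t}<x-\sigma/2$ stays bounded away from zero. The claim follows.

Suppose $\mathbf w$ is tame. By Lemma 8, the convex functions $u_{k,x}$ are locally uniformly bounded. A subsequence therefore converges locally uniformly to a continuous function $u\ge0$. Uniform integrability gives $\mathbb Eu(Z)=\beta_{\mathbf w}$. Applying Fatou's lemma twice,
$$\liminf_{t\to\infty}\ \liminf_{k\to\infty}\frac{\mathbb ET_k(Y_{k,x,t})}{T_k(x)}\ \ge\ \liminf_{t\to\infty}\mathbb Eu(Z^{(t)})\ \ge\ \beta_{\mathbf w}.\qquad∎$$

Next we describe the gadget. It is the hypercube of Feige [1998] with $\ell$-subsets as coordinates, similar to the partitioning systems of Barman et al. [2021].

A *group* consists of $t$ disjoint sets of candidates, called *parts*, and a value in $[R]$ for each of their candidates. An *$\ell$-ballot* on the group draws independent uniform $\ell$-subsets $U_1,\dots,U_R\subseteq[t]$. It approves a candidate of part $i$ and value $\kappa$ exactly when $i\in U_\kappa$.

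Fix a committee, and let $m_{i\kappa}$ count its members in part $i$ with value $\kappa$. Put
$$\nu=\sum_{i,\kappa}m_{i\kappa},\qquad \mathrm{col}=\sum_{i<i'}\sum_\kappa\min(m_{i\kappa},m_{i'\kappa}).$$
From now on, $p=\ell/t$ and $S_j=\mathrm{Bin}(j,p)-jp$.

**Lemma 13.** *If $\nu\ge1$, the number of winners approved by an $\ell$-ballot is $\succeq p\nu+(1-2\,\mathrm{col}/\nu)^+S_\nu$.*

*Proof.* Fix $\kappa$. Let $m$ be the largest of the numbers $m_{i\kappa}$, and let $m'$ be the sum of the others. Let $\xi$ indicate that a fixed part attaining $m$ lies in $U_\kappa$.

Given $\xi$, the centred contribution of $\kappa$ has expectation $(m-\frac{m'}{t-1})(\xi-p)$. The coefficient is at least $(m-m')^+$. By Lemma 4(b), the centred contribution therefore dominates $S_{(m-m')^+}$.

Different values $\kappa$ contribute independently, and the numbers $m'$ sum to at most $\mathrm{col}$. So the centred total dominates $S_j$ for some $j\ge\nu-2\,\mathrm{col}$. Apply Lemma 4(b) again. ∎

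### 4.2 The Reduction and Proof of Theorem 11

A ballot will involve up to $G$ groups. A committee might exploit this by concentrating its members in a small satisfiable portion of the instance. To prevent that, we index parts by tuples of left vertices.

Choose integers $q,D_1,D_2$ and then $\delta>0$, depending only on $t$, so that
$$\binom t2\Big(D_2^3\delta+\frac{4D_1}{D_2}+\frac4{D_1}+\frac2q\Big)\le t^{-3}. \tag{5}$$

**Candidates.** A *kind* is a tuple in $A^q$. For each kind, create $M=\lfloor(k-t)/h^q\rfloor$ parts, each with one candidate for every element of $[L]^q$. Add $k-Mh^q\ge t$ further candidates, called *fillers*.

**Tests.** A *test* draws $b\in B$ and $j\in[q]$ uniformly. For each neighbour $a$ of $b$, it requests a kind whose $j$-th coordinate is $a$, drawing all other coordinates independently and uniformly. The $t$ requested kinds are distinct.

Assigning a part to each request produces a group. In the part assigned to $a$, the candidate $(z_1,\dots,z_q)$ has value $\pi_{(a,b)}(z_j)$.

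**Ballots.** A random ballot is generated as follows.

1. Draw $G$ tests, conditioned on no kind being requested more than $M$ times.
2. Assign distinct, uniformly random parts of the required kinds. This gives $G$ disjoint groups.
3. Choose $s$ groups uniformly to be *active*. Take the union of independent $\ell$-ballots on them, and add a fixed set of $x'-s\ell$ fillers.
4. If $x>k/2$, complement the ballot.

Independent tests would give $|B|^G$ outcomes, which is too many. Instead, we draw only the neighbourhoods of the right vertices independently, each as the neighbourhood of a uniform $b$. We then draw one uniform $\omega\in(0,1]$. In every test, we use the $\lceil\omega\beta\rceil$-th of the $\beta$ right vertices with the drawn neighbourhood. All other choices are independent.

Before conditioning, each test still has the correct distribution, and the requests of different tests are independent. The ballot distribution has at most $f(k)|B|$ outcomes and can be listed in the claimed time.

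By bi-regularity, a test requests a given kind with probability $t/h^q$. Chebyshev's inequality shows that the conditioning in step 1 removes probability $O(1/k)$. Here and below, constants in $O(\cdot)$ depend on $h$ and $t$. Consequently, each part belongs to a group with probability $t/(t+1)+O(1/k)$. We take $k_0(h)$ large enough for all the estimates that follow.

**Completeness.** Let $\phi$ be a satisfying labelling. Elect all fillers, and elect $(\phi(a_1),\dots,\phi(a_q))$ from every part of kind $(a_1,\dots,a_q)$. The $t$ winners in a group have the same value, so an active group contributes exactly $\ell$ approvals. The total is $x'$ before step 4 and $x$ after it.

**Soundness.** Fix a committee of size $k$ in a $\delta$-no-instance.

**Proposition 14.** *Each of the $G$ groups satisfies $\mathbb E\,\mathrm{col}\le2t^{-3}$.*

*Proof.* Ignoring the conditioning in step 1 costs a factor of at most 2. Pick a uniformly random ordered pair of distinct parts of the group. Let $m$ and $m'$ be their numbers of winners. Each part is individually uniform among all parts, so $\mathbb Em=\mathbb Em'\le2$.

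Say that the pair *collides* if its two parts contain winners of the same value. Its contribution to $\mathrm{col}$ is at most
$$D_2\,\mathbf 1[\text{collision and }m,m'\le D_2]+D_1\,\mathbf 1[\max(m,m')>D_2]+(\min(m,m')-D_1)^+ .$$

For the first term, fix the coordinate $j$. Label each $a\in A$ independently as follows. Choose a uniform part whose kind has $j$-th coordinate $a$, then a uniform winner in it, and take that winner's $j$-th entry. If there is no winner, use any label. A colliding pair with $m,m'\le D_2$ yields equal values with probability at least $D_2^{-2}$. Hence the first term has expectation at most $D_2^3\delta$.

The second term has expectation at most $4D_1/D_2$, by Markov's inequality.

For the third term, fix an integer $i>D_1$. Let $g:A^q\to[0,1]$ give the fraction of parts of each kind that contain at least $i$ winners. Let $\mu_i$ be its mean, and let $g_j$ be its conditional expectation given coordinate $j$. The functions $g_j-\mu_i$ are orthogonal, so $\sum_j\mathrm{Var}\,g_j\le\mathrm{Var}\,g\le\mu_i$.

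If $a,a'$ are the two chosen neighbours, Cauchy–Schwarz gives
$$\mathbb P[m,m'\ge i]=\mathbb E\,g_j(a)g_j(a')\le\frac1q\sum_j\mathbb E\,g_j^2\le\mu_i^2+\frac{\mu_i}q .$$
Since $\mu_i\le2/D_1$ and $\sum_i\mu_i\le2$, the sum over $i>D_1$ is at most $4/D_1+2/q$. Now apply (5). ∎

Call a group *bad* if $2\,\mathrm{col}>\nu/t$, and *good* otherwise. By Proposition 14, the bad groups contain at most $4G/t^2$ winners in expectation. Each bad group contains a winner, so the same bound holds for their number.

Let $s'$ be the number of active good groups, and let $\nu^*$ be the number of winners in all good groups. Then
$$\mathbb E\frac{s'}s\ge1-\frac4{t^2},\qquad \mathbb E\frac{\nu^*}k\ge\frac t{t+1}-\frac4{t^3}-O(1/k). \tag{6}$$

Let $X'$ be the number of approved winners before step 4.

**Proposition 15.** $X'\succeq\mathbb EX'+(1-3/t)\,S_{st}$.

*Proof.* Condition on the $G$ groups, on which bad groups are active, and on their ballots. The active good groups then form a uniform $s'$-subset of the good groups. The number of winners in them has mean $\bar\nu\ge s'\nu^*/G$.

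By Lemma 13, we may replace each such winner by an independent copy of the non-negative variable
$$p+(1-1/t)(\mathrm{Ber}(p)-p).$$
By Lemma 4(c), we may then replace the number of copies by a random $J\in\{\lfloor\bar\nu\rfloor,\lceil\bar\nu\rceil\}$ with mean $\bar\nu$. Both replacements go down in the convex order.

Apply Lemma 4(b) and remove the conditioning. We obtain
$$X'\succeq\mu+\lambda S_{st},\qquad \lambda=(1-1/t)\min\Big(\frac J{st},1\Big),$$
for a random pair $(\mu,\lambda)$ independent of $S_{st}$. Taking the conditional expectation given $S_{st}$ yields $X'\succeq\mathbb EX'+(\mathbb E\lambda)S_{st}$.

Since $st$ is an integer, the conditional mean of $\min(J/(st),1)$ is $\min(\bar\nu/(st),1)$. Since $Gt\le k$,
$$\min\Big(\frac{\bar\nu}{st},1\Big)\ge\frac{s'}s\cdot\frac{\nu^*}k\ge\frac{s'}s+\frac{\nu^*}k-1 .$$
For $t\ge10$ and large $k$, (6) now gives $\mathbb E\lambda\ge1-3/t$. ∎

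It remains to locate the mean. Before step 4, each non-filler is approved with probability $(1+O(1/k))\,s\ell/k$, and there are $O(1)$ fillers. The number $x'-s\ell$ is less than $t$, and it is zero unless $x'>G$. Therefore
$$|\mathbb EX'-x'|=O(x'/k)\le\sigma/t,$$
where the last step uses $\sigma^2\ge x'/2$.

We have $X=X'$ or $X=k-X'$, so $\mathbb EX\le x+\sigma/t$. As $T_k$ is convex and non-increasing, Proposition 15 gives $\mathbb ET_k(X)\ge\mathbb ET_k(Y_{k,x,t})$. Theorem 11 follows. ∎

### 4.3 Proofs of the Lower Bounds

An approval election defines a 0/1 instance, in which a voter approving $X$ winners pays $T_k(X)$.

It also defines a metric instance. Place a voter at distance 1 from approved candidates and at distance 3 from the others, and give all remaining pairs distance 2. The voter then pays
$$T_k(0)+2T_k(X). \tag{7}$$

**Theorem 2.** Fix $\rho<\beta_{\mathbf w}$, and take $t$ from Lemma 12. Given a Label Cover instance, search for a pair $(k,x)$ with $k\ge k_0(h)$ and $\mathbb ET_k(Y_{k,x,t})>\rho T_k(x)$. The search terminates, and its result depends only on $h$.

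Apply Theorem 11. Replace the distribution by a multiset of $f(k)N^{O(1)}$ voters that approximates it closely enough to preserve the strict gap. A $\rho$-approximation running in time $f(k)N^{O(1)}$ would then decide Label Cover in time $f'(h)N^{O(1)}$, contradicting Theorem 10. ∎

**Theorem 3.** Here one group per ballot suffices, and the argument is close to those for maximization [Dudycz et al., 2020; Barman et al., 2021].

Let $\sum_iw_i<\infty$, and fix $x\ge1$ and $\eta>0$. For $t>x$, put $g(\nu)=\mathbb ET(\mathrm{Bin}(\nu,x/t))$. This function is convex by Lemma 4(c), and it decreases to 0. Choose $t$, $D$ and $\delta$, in this order, so that
$$g(t)\ge\mathbb ET(\mathrm{Poi}(x))-\eta,\qquad g(D)\le\eta,\qquad D^2\delta\,T(0)\le\eta .$$
By taking disjoint copies of the Label Cover instance, we may assume $T(h)\le\eta$.

Set $k=h$ and create one part $\{a\}\times[L]$ for each $a\in A$. Each $b\in B$ defines a group on its neighbours, with values given by the maps $\pi_{(a,b)}$. Create one voter for each $b$ and each outcome of an $x$-ballot on its group.

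In a yes-instance, some committee costs $T_k(x)\le T(x)$ per voter.

In a no-instance, fix a committee and let $\nu_b$ count its members in the group of $b$. The average of $\nu_b$ is $t$. Labelling each $a$ by a random winner from its part shows that at most a $D^2\delta$ fraction of $B$ has both $\nu_b\le D$ and $\mathrm{col}>0$.

For every other $b$, we have $\mathbb ET(X)\ge g(\nu_b)-\eta$. This follows from Lemma 13 if $\mathrm{col}=0$, and from $g(D)\le\eta$ if $\nu_b>D$. Now use the convexity of $g$ and the identity $T_k=T-T(k)$ on $\{0,\dots,k\}$. The cost per voter is at least $\mathbb ET(\mathrm{Poi}(x))-4\eta$.

Letting $\eta\to0$ gives NP-hardness of every ratio below $\pi_{\mathbf w}$. By (7), metric instances are NP-hard to approximate within any ratio below
$$\frac{T(0)+2\,\mathbb ET(\mathrm{Poi}(1))}{T(0)+2\,T(1)}. \tag{8}$$
This exceeds 1, because $T$ is convex and not affine. ∎

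**Theorem 1.** We use Theorems 11 and 12 of Dudycz et al. [2020]. They show that, under Gap-ETH and for every $\eta>0$, time $f(k)N^{o(k)}$ does not suffice to distinguish a maximum PAV score of at least $n$ from one of at most $(\alpha+\eta)n$.

In the corresponding 0/1 instance, the optimal cost is at most $n(H_k-1)$ in the first case and at least $n(H_k-1+\gamma-\eta)$ in the second. A $(1+\epsilon)$-approximation with $\epsilon=(\gamma-\eta)/H_k$ separates them.

If $c<\gamma-\eta$, then $\exp(c/\epsilon)=O(k^{c/(\gamma-\eta)})=o(k)$, which is a contradiction. For metric instances, (7) lets us take $\epsilon=2(\gamma-\eta)/(3H_k)$ instead. ∎

## 5 Conclusion

With arbitrary costs, the binomial ratio $\beta_{\mathbf w}$ is the approximation threshold of every minimization Thiele rule with efficiently computable non-increasing weights, assuming Gap-ETH. For PAV this threshold is 1, and the maximization constant $\alpha$ determines how fast an approximation scheme can run. Two questions remain.

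**Metric instances with summable weights.** We prove APX-hardness here, but do not determine the threshold. For Penrose weights it lies between $1.198$, by (8), and $1.480$.

**Weaker assumptions.** For an irregular sequence, $\beta_k$ may approach $\beta_{\mathbf w}$ only along a very sparse set of committee sizes. This is why Theorem 2 uses a parameterized reduction. We do not know whether P ≠ NP suffices for all sequences.
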